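# Equality of multiparameter ψ-estimators at a single sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a single sample size decides the equality of two $\psi$-estimators (Z-estimators) of a vector parameter. The estimating functions are assumed to be real analytic on a connected sample space, with unique nondegenerate roots on a convex set of weighted samples. Suppose that two such estimators of a $k$-dimensional parameter use $a$ and $b$ nuisance parameters, and put $d=k+a+b$. If they agree on a set of positive measure of samples of one size $n\geq 2d+1$, then they agree for all sizes and weights. The bound is sharp for all $k,a,b$. The proof is based on a transfer theorem for arbitrary analytic identities between estimators. For real observations, linearly independent estimating functions and no nuisance parameters, we also describe the exceptions at $n=2d$. On a dense set of samples, either the observations split into pairs, or the estimating functions are abelian integrals on a canonical curve of arithmetic genus $d+1$. Finally, for analytic models, Gauss's principle at one size $n\geq d+2$ forces a $d$-parameter exponential family.

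**Contents.** 1 Introduction. 2 Historical notes about fixed sample sizes and webs. 3 Identities and equality of $\psi$-estimators at a single sample size. 4 Equality at the critical sample size. 5 Gauss's principle at a single sample size. 6 Examples.

## 1 Introduction

Given observations $x_1,\dots,x_n$ in a set $X$, a parameter set $\Theta\subseteq\mathbb R^d$ and a function $\psi:X\times\Theta\to\mathbb R^d$, the $\psi$-estimator of Huber [12] is the solution $\vartheta_{n,\psi}(x_1,\dots,x_n)$ of
$$\sum_{i=1}^n\psi(x_i,t)=0,\qquad t\in\Theta .$$
The equality problem asks when two functions $\psi$ and $\varphi$ produce the same estimator. Barczy and Páles [3] solved it for $d=1$, assuming equality for *every* sample size: the answer is that $\psi$ and $\varphi$ differ by a factor depending only on $t$. Their proof repeats two observations arbitrarily often, so it gives no information when $n$ is fixed. In [4, Remark 2.7], they propose extending their framework to vector parameters.

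This paper treats vector parameters, nuisance parameters and a fixed sample size together. For $d=1$, it is known in several settings that three observations suffice and two do not (see Section 2). We show that the corresponding number in dimension $d$ is $2d+1$, and that the failure at $2d$ is governed by Abel's addition theorem. Unlike [3], we assume analyticity. Example 6.3 shows that smoothness would not be enough, at any sample size.

Section 3 contains the main results, all for analytic estimating functions with unique nondegenerate roots. By Theorem 3.4, an analytic identity between the coordinates of a $d$-dimensional estimator that holds at one size $n\geq 2d-1$ holds at all sizes. Theorem 3.5 applies this to the equality problem with nuisance parameters. Theorem 3.7 gives the solution $\varphi=A(t)\psi$ when there are no nuisance parameters and the components of $\psi$ are linearly independent. Theorem 3.8 proves sharpness by means of an exact identity between the sample mean and smoothed quantiles. In Section 4, we classify the exceptions to Theorem 3.7 at $n=2d$ for real observations. In Section 5, we show that $d+2$ observations suffice if one estimator is a sample average and the other maximizes an analytic likelihood. Section 6 contains examples.

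Throughout, $X\subseteq\mathbb R^N$ and $\Theta\subseteq\mathbb R^d$ are nonempty connected open sets, "analytic" means real analytic, and $[n]:=\{1,\dots,n\}$. We write $\Psi(X,\Theta)$ for the class of analytic maps $\psi:X\times\Theta\to\mathbb R^d$, and $\partial_1\psi$, $\partial_2\psi$ for the two partial Jacobian matrices. A *weighted sample* is an element of the set $\mathcal P(X)$ of finitely supported probability measures on $X$. The empirical measure of $\boldsymbol x\in X^n$ is $\mu_{\boldsymbol x}$, and $\psi_\mu(t):=\int\psi(x,t)\,\mu(dx)$.

**1.1 Definition.** *A nonempty set $\mathcal D\subseteq\mathcal P(X)$ is admissible if it is convex and each set $\mathcal D_n:=\{\boldsymbol x\in X^n:\mu_{\boldsymbol x}\in\mathcal D\}$ is open.*

We fix such a set $\mathcal D$. Typical choices are $\mathcal P(X)$ and the set of its elements that are not point masses.

**1.2 Definition.** *A function $\psi\in\Psi(X,\Theta)$ has*

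*(i) the property $[R]$ if, for all $\mu\in\mathcal D$, the map $\psi_\mu$ has exactly one zero $\vartheta_\psi(\mu)\in\Theta$, and its Jacobian matrix is invertible there;*

*(ii) the property $[L]$ if, for all $t\in\Theta$, the $d$ components of $\psi(\cdot,t)$ are linearly independent.*

The corresponding classes are denoted by $\Psi[R](X,\Theta)$ and $\Psi[R,L](X,\Theta)$. We put $\vartheta_{n,\psi}(\boldsymbol x):=\vartheta_\psi(\mu_{\boldsymbol x})$ and
$$m(\psi):=\max\Big(1,\ \min_{x,t}\operatorname{rank}\partial_1\psi(x,t)\Big).$$
For real observations $m(\psi)=1$. Larger values will lower the required sample size.

**1.3 Remark.** Every nondegenerate root has the property $[R]$ locally. Suppose that $\psi_{\mu_0}(t_0)=0$ and that $B:=D\psi_{\mu_0}(t_0)$ is invertible. Replace $\Theta$ by a ball of small radius $\varepsilon$ around $t_0$, and let $\mathcal D$ consist of all $\mu$ with
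$$\max_{t\in\overline\Theta}\|B^{-1}D\psi_\mu(t)-\mathrm{Id}\|<\tfrac12,\qquad \|B^{-1}\psi_\mu(t_0)\|<\tfrac\varepsilon2 .$$
This set is admissible and contains $\mu_0$. For $\mu\in\mathcal D$, the map $t\mapsto t-B^{-1}\psi_\mu(t)$ is a contraction of $\overline\Theta$ into $\Theta$, which gives $[R]$. □

The next lemma follows from the analytic implicit function theorem and the uniqueness of the root.

**1.4 Lemma.** *Let $\psi\in\Psi[R](X,\Theta)$. Then $\vartheta_{n,\psi}$ is analytic on $\mathcal D_n$ and, with $t=\vartheta_{n,\psi}(\boldsymbol x)$,*
$$D\vartheta_{n,\psi}(\boldsymbol x)\xi=-B(\boldsymbol x)^{-1}\sum_{i=1}^n\partial_1\psi(x_i,t)\xi_i,\qquad B(\boldsymbol x):=\sum_{i=1}^n\partial_2\psi(x_i,t).\tag{1.1}$$
*For $\mu,\nu\in\mathcal D$, the map $s\mapsto\vartheta_\psi((1-s)\mu+s\nu)$ is analytic on $[0,1]$.*

We will often use that an analytic map vanishing on a set of positive Lebesgue measure vanishes on a connected component of its domain.

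## 2 Historical notes about fixed sample sizes and webs

For scalar parameters, the special role of $n=3$ is classical. Under differentiability assumptions, Bajraktarević [2] solved the equality problem of his means for a fixed $n\geq3$, and Losonczi [14] found the additional solutions for $n=2$. Azzalini and Genton [1] proved Gauss's characterization of the normal location family from one size $n\geq3$, including multivariate versions. Duerinckx, Ley and Swan [9] determined minimal sample sizes for one-parameter group families. They do not assume analyticity, and their sizes depend on the range of the score and may be infinite.

For vector parameters, Dimitriadis, Fissler and Ziegel [8] proved that two identification functions of the same functional differ by a matrix factor. They require agreement on a rich convex class of distributions, and the empirical measures of one size do not form such a class. The characterization of exponential families by Gauss's principle goes back to Poincaré and was extended by Campbell [6] and Bondesson [5]. We have not found the thresholds $2d+1$ and $d+2$ in this literature.

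Our geometric tools are related to web geometry, for which we refer to Pereira and Pirio [15]. For real observations, the coordinates $x_1,\dots,x_n$ define a web on a level set of the estimator, and each estimating equation is an abelian relation of this web. If the web is in general position, then Proposition 3.3 is a case of Chern's bound [7]. Under the same assumption, alternative (b) of Proposition 4.2 is the theorem of Lie and Wirtinger on double translation hypersurfaces (see Little [13] and [15, Sections 4.3 and 4.4]). Our proof of that alternative ends with Poincaré's classical reduction to the converse of Abel's theorem. For estimators, however, general position cannot be assumed: it fails already for the Cauchy likelihood. We therefore prove both propositions without it, and the first one for observations of any dimension.

## 3 Identities and equality of ψ-estimators at a single sample size

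We first study one level set of an estimator.

**3.1 Definition.** *An analytic map $\Gamma:X\to\mathbb R^g$ is full if $\langle p,\Gamma\rangle$ is nonconstant for every $p\neq0$. A level family of $\Gamma$ is a nonempty connected analytic submanifold $Z\subseteq X^n$ such that*
$$T_{\boldsymbol x}Z=\Big\{\xi\in(\mathbb R^N)^n:\sum_{i=1}^nD\Gamma(x_i)\xi_i=0\Big\},\qquad \boldsymbol x\in Z.$$

The sum $\sum_i\Gamma(x_i)$ is constant on a level family. For $I\subseteq[n]$, put
$$W_I(\boldsymbol x):=\sum_{i\in I}\operatorname{Im}D\Gamma(x_i),\qquad r_I:=\dim W_I,\qquad W:=W_{[n]} .$$
Then $r:=\dim W$ is the codimension of $Z$. We call $Z$ *uniform* if all the $r_I$ are constant on it. By lower semicontinuity of the rank, every level family has a uniform open part.

For $\boldsymbol x\in Z$ and $p\perp W(\boldsymbol x)$, let $H_i$ be the Hessian matrix of $\langle p,\Gamma\rangle$ at $x_i$, and let $J(\boldsymbol x,p):=\{i:H_i=0\}$. Extend $p$ to a local section of the bundle $W^\perp$ over $Z$. Differentiating $D\Gamma(x_i)^\top p=0$ gives
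$$D\Gamma(x_i)^\top\partial_\xi p=-H_i\xi_i,\qquad \xi\in T_{\boldsymbol x}Z,\quad i\in[n].\tag{3.1}$$

**3.2 Lemma.** *Let $\Gamma:X\to\mathbb R^g$ be full, and let $Z\subseteq X^n$ be a uniform level family of codimension $r<g$.*

*(i) Fixing the coordinates outside a nonempty set $I$ yields level families in $X^I$ of codimension $r_I$. Moreover, $r_{\{i\}}\geq1$ for all $i$.*

*(ii) For $J=J(\boldsymbol x,p)$, we have $n-|J|\leq2(r-r_J)$. If $J=\emptyset$ and $n\geq2$, then $n-2\leq 2r-r_{\{1\}}-r_{\{2\}}$.*

*(iii) If $r_{[n]\setminus\{i\}}=r$ for some $i$, then $\boldsymbol x\mapsto x_i$ is a submersion on $Z$, and $J(\boldsymbol x,p)\neq[n]$ for some $\boldsymbol x$ and $p$.*

**Proof.** (i). The differential of the projection $Z\to X^{[n]\setminus I}$ has the kernel $\{(\xi_i)_{i\in I}:\sum_{i\in I}D\Gamma(x_i)\xi_i=0\}$, whose dimension is constant. By the constant rank theorem, the components of its fibres are level families of codimension $r_I$. If $r_{\{i\}}=0$, then $\Gamma$ is constant on an open set, contrary to fullness.

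(ii). Let $C\subseteq[n]\setminus J$, and let $H$ be the block diagonal matrix with blocks $H_i$, $i\in C$. Let $E\subseteq(\mathbb R^N)^C$ and $W_0\subseteq W$ be subspaces. Suppose that every element of $E$ extends to some $\xi\in T_{\boldsymbol x}Z$ with $\partial_\xi p\perp W_0$. By (3.1),
$$H(E)\subseteq\big\{(D\Gamma(x_i)^\top u)_{i\in C}:u\perp W_0\big\}.$$
The vector on the right depends only on the orthogonal projection of $u$ to $W$. Hence $\dim H(E)\leq r-\dim W_0$, and
$$|C|\leq\operatorname{rank}H\leq\operatorname{codim}E+r-\dim W_0.\tag{3.2}$$

For the first inequality, take $C=[n]\setminus J$ and $W_0=W_J$, and define $E$ by $\sum_{i\in C}D\Gamma(x_i)\xi_i\in W_J$. Then $\operatorname{codim}E\leq r-r_J$. Each element of $E$ extends to a tangent vector, and $\partial_\xi p\perp W_J$ by (3.1).

For the second, take $C=\{3,\dots,n\}$ and $W_0=W_{\{1\}}$, and define $E$ by $\sum_{i\in C}D\Gamma(x_i)\xi_i\in W_{\{2\}}$. Then $\operatorname{codim}E\leq r-r_{\{2\}}$. Each element of $E$ extends to a tangent vector with $\xi_1=0$, for which (3.1) gives $\partial_\xi p\perp W_{\{1\}}$. In both cases (3.2) proves the claim.

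(iii). The assumption means that every value of $\xi_i$ can be completed to a tangent vector, so $x_i$ is a submersion. Suppose that $J(\boldsymbol x,p)=[n]$ for all $\boldsymbol x$ and $p$. By (3.1), the derivatives of every local section of $W^\perp$ then lie in $W^\perp$. Hence $W^\perp$ is constant on $Z$. Since $r<g$, it contains a fixed vector $p\neq0$, and $D\langle p,\Gamma\rangle$ vanishes on the open set swept out by $x_i$. By analyticity, this contradicts fullness. □

The following bound is an analogue, for analytic maps, of Clifford's inequality for special divisors.

**3.3 Proposition.** *Let $\Gamma:X\to\mathbb R^g$ be full. Let $m=1$, or let $m\geq2$ and $\operatorname{rank}D\Gamma\geq m$ on $X$. If $\Gamma$ has a level family in $X^n$ of codimension $r<g$, then*
$$n\leq2(r-m)+2 .$$
*In particular, $n\leq2r$.*

**Proof.** We use induction on $n$, and we may assume that the family is uniform. By the hypothesis and Lemma 3.2(i), $r\geq r_{\{i\}}\geq m$ for all $i$. This settles $n\leq2$.

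Suppose that $n\geq2(r-m)+3$. The induction hypothesis and Lemma 3.2(i) give
$$|I|\leq2(r_I-m)+2,\qquad\emptyset\neq I\subsetneq[n].\tag{3.3}$$
For $|I|=n-1$, this forces $r_I=r$. By Lemma 3.2(iii), some set $J=J(\boldsymbol x,p)$ differs from $[n]$. If $J=\emptyset$, then Lemma 3.2(ii) gives $n-2\leq2(r-m)$. If $J\neq\emptyset$, then Lemma 3.2(ii) and (3.3) give
$$n\leq2(r-r_J)+2(r_J-m)+2=2(r-m)+2.$$
Both cases contradict our assumption. □

We can now pass from one sample size to all weighted samples.

**3.4 Theorem.** *Let $\psi\in\Psi[R](X,\Theta)$, and let $F:\Theta\to\mathbb R$ be analytic. Assume that $F\circ\vartheta_{n,\psi}=0$ on a nonempty open set $U\subseteq\mathcal D_n$, and let $r$ be the maximal rank of $D\vartheta_{n,\psi}$ on $U$. If $n\geq2(r-m(\psi))+3$, then*
$$F(\vartheta_\psi(\mu))=0\qquad\text{for all }\mu\in\mathcal D.\tag{3.4}$$
*In particular, (3.4) holds whenever $F\circ\vartheta_{n,\psi}$ vanishes on a set of positive measure for one $n\geq2d-1$.*

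**Proof.** After shrinking $U$, the map $\vartheta_{n,\psi}$ is a submersion of $U$ onto an $r$-dimensional analytic submanifold $M\subseteq\Theta$, and $F=0$ on $M$. For $t\in M$, let $V_t\subseteq\mathbb R^d$ be the linear span of $\psi(X,t)$. We first show that
$$V_t=B(\boldsymbol x)\,T_tM\qquad\text{if }\boldsymbol x\in U\text{ and }\vartheta_{n,\psi}(\boldsymbol x)=t.\tag{3.5}$$
By (1.1), the right-hand side equals $\sum_i\operatorname{Im}\partial_1\psi(x_i,t)$, so it is an $r$-dimensional subspace of $V_t$. Regard $\Gamma:=\psi(\cdot,t)$ as a map into $V_t$. It is full: if $\langle p,\Gamma\rangle$ is constant, then the constant is zero because $\sum_i\Gamma(x_i)=0$, and so $p\perp V_t$. By (1.1), the component through $\boldsymbol x$ of the level set of $\vartheta_{n,\psi}$ in $U$ is a level family of $\Gamma$ of codimension $r$. Proposition 3.3 excludes $\dim V_t>r$, which proves (3.5).

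Fix $\boldsymbol x\in U$ and put $t_0:=\vartheta_{n,\psi}(\boldsymbol x)$. Let $P$ be the orthogonal projection onto $V_{t_0}$. Applying (3.5) along a local section of the submersion, we see that $V_t$ depends continuously on $t\in M$. Hence $P$ is injective on $V_t$ for $t\in M$ near $t_0$.

Let $\mu\in\mathcal D$ and $\mu_s:=(1-s)\mu_{\boldsymbol x}+s\mu$. Consider the system
$$P\psi_{\mu_s}(t)=0,\qquad t\in M,$$
of $r$ equations in $r$ unknowns. It is satisfied at $(s,t)=(0,t_0)$. Its derivative in $t$ there is the restriction of $n^{-1}PB(\boldsymbol x)$ to $T_{t_0}M$, which is an isomorphism onto $V_{t_0}$ by (3.5). Thus, for small $s\geq0$, the system has a solution $t(s)\in M$ near $t_0$.

Since $\psi_{\mu_s}(t(s))\in V_{t(s)}$, the injectivity of $P$ gives $\psi_{\mu_s}(t(s))=0$. By uniqueness, $\vartheta_\psi(\mu_s)=t(s)\in M$. Therefore $F(\vartheta_\psi(\mu_s))=0$ for small $s\geq0$. By Lemma 1.4, this extends to $s=1$, proving (3.4).

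In the last assertion, $F\circ\vartheta_{n,\psi}$ vanishes on a nonempty open set. If $r=d$ there, then $F$ vanishes identically. Otherwise $2(r-m(\psi))+3\leq2d-1$, and the first part applies. □

Several estimators can be stacked into one, so Theorem 3.4 covers identities between different estimators. For instance, an analytic relation between three scalar estimators with the property $[R]$ is decided by any one size $n\geq5$. For the equality problem we obtain the following result.

**3.5 Theorem.** *Let $k\geq1$, $a,b\geq0$ and $d:=k+a+b$. Let $\psi\in\Psi[R](X,\Theta_1)$ and $\varphi\in\Psi[R](X,\Theta_2)$, where $\Theta_1\subseteq\mathbb R^{k+a}$ and $\Theta_2\subseteq\mathbb R^{k+b}$. Let $\pi$ denote the projection to the first $k$ coordinates. If $n\geq2d+1$ and $\mathcal D_n\neq\emptyset$, then the following assertions are equivalent:*

*(i) $\pi\vartheta_{n,\psi}=\pi\vartheta_{n,\varphi}$ on a subset of $\mathcal D_n$ of positive measure.*

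*(ii) $\pi\vartheta_\psi(\mu)=\pi\vartheta_\varphi(\mu)$ for all $\mu\in\mathcal D$.*

*More generally, it suffices that $n\geq2(d-m)+3$, where $m:=\max(m(\psi),m(\varphi))$.*

**Proof.** Only (i)⇒(ii) needs a proof. The function $\chi(x,(t,u)):=(\psi(x,t),\varphi(x,u))$ belongs to $\Psi[R](X,\Theta_1\times\Theta_2)$. We have $\vartheta_\chi=(\vartheta_\psi,\vartheta_\varphi)$ and $m(\chi)\geq m$. By (i), $\vartheta_{n,\chi}$ maps a nonempty open set into the subspace $\{\pi t=\pi u\}$, which has dimension $d$. So its rank on this set is at most $d$. Apply Theorem 3.4 to the components of $\pi t-\pi u$. □

**3.6 Corollary.** *Let $\psi\in\Psi[R,L](X,\Theta)$ and $n\geq2(d-m(\psi))+1$; for instance, let $n\geq2d-1$. Then $D\vartheta_{n,\psi}$ has rank $d$ almost everywhere on $\mathcal D_n$. Consequently, the estimator based on an absolutely continuous random sample in $\mathcal D_n$ has a density on $\mathbb R^d$.*

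**Proof.** If the maximal rank on a component of $\mathcal D_n$ were $r<d$, then (3.5) would give $\dim V_t=r$ for some $t$, contrary to $[L]$. So, on each component, the critical points lie in the zero set of a nonzero analytic minor. Finally, preimages of null sets under submersions are null. □

Without nuisance parameters, we can describe all estimating equations that the estimator satisfies.

**3.7 Theorem.** *Let $\psi\in\Psi[R,L](X,\Theta)$, and let $\varphi:X\times\Theta\to\mathbb R^e$ be analytic. Let $n\geq2(d-m(\psi))+3$; for instance, let $n\geq2d+1$. If $\mathcal D_n\neq\emptyset$, then the following assertions are equivalent:*

*(i) On a subset of $\mathcal D_n$ of positive measure,*
$$\sum_{i=1}^n\varphi(x_i,\vartheta_{n,\psi}(\boldsymbol x))=0.\tag{3.6}$$

*(ii) $\varphi_\mu(\vartheta_\psi(\mu))=0$ for all $\mu\in\mathcal D$.*

*(iii) There is an analytic map $A:\Theta\to\mathbb R^{e\times d}$ such that $\varphi(x,t)=A(t)\psi(x,t)$ on $X\times\Theta$.*

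If $\varphi\in\Psi[R](X,\Theta)$, then (3.6) says that $\vartheta_{n,\varphi}(\boldsymbol x)=\vartheta_{n,\psi}(\boldsymbol x)$.

**Proof.** The implications (iii)⇒(ii)⇒(i) are clear.

(i)⇒(iii). By Corollary 3.6, there is a nonempty open set $U$ on which (3.6) holds and $\vartheta_{n,\psi}$ is a submersion. For $t\in\Theta$, extend the components of $\psi(\cdot,t)$ to a basis of the space spanned by them and by the components of $\varphi(\cdot,t)$. Let $\Gamma_t:X\to\mathbb R^{g(t)}$ have this basis as its components.

Let $t\in\vartheta_{n,\psi}(U)$, and let $Z$ be a component of the corresponding level set in $U$. Then $\sum_i\Gamma_t(x_i)=0$ on $Z$, so $\Gamma_t$ is full. Using also (1.1), we get
$$T_{\boldsymbol x}Z\subseteq\Big\{\xi:\sum_iD\Gamma_t(x_i)\xi_i=0\Big\}\subseteq\Big\{\xi:\sum_i\partial_1\psi(x_i,t)\xi_i=0\Big\}=T_{\boldsymbol x}Z.\tag{3.7}$$
Thus $Z$ is a level family of $\Gamma_t$ of codimension $d$. By Proposition 3.3, $g(t)=d$ on the open set $\vartheta_{n,\psi}(U)$.

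The condition $g(t)=d$ means that the vectors $(\psi(z,t),\varphi(z,t))$ at any $d+1$ points $z\in X$ are linearly dependent. It is therefore expressed by the vanishing of minors that are analytic in $t$. Since it holds on an open set, it holds on $\Theta$. Hence $\varphi=A\psi$ with a unique matrix function $A$. Given $t_0$, choose $z_1,\dots,z_d$ such that the vectors $\psi(z_j,t_0)$ form a basis. Solving $\varphi(z_j,t)=A(t)\psi(z_j,t)$, $j\in[d]$, shows that $A$ is analytic near $t_0$. □

Next we show that the bounds are sharp. Let $G(u):=\frac2\pi\arctan(e^u)$ be the hyperbolic secant distribution function. For $\mu\in\mathcal P(\mathbb R)$, let $\bar x(\mu)$ be the mean, and define the smoothed quantiles $q_1(\mu)<\dots<q_d(\mu)$ by
$$\int G(q_j-x)\,\mu(dx)=\frac{2j-1}{2d},\qquad j\in[d].$$
Since $G'>0$, each of these $d+1$ scalar estimators has the property $[R]$ on $\mathcal P(\mathbb R)$ and minimizes a strictly convex analytic loss.

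**3.8 Theorem.** *(i) For every sample of size $2d$,*
$$q_1+\dots+q_d=d\,\bar x.\tag{3.8}$$
*For each $n>2d$, this identity fails for almost all samples of size $n$.*

*(ii) For all $k,a,b$, the bound $2d+1$ in Theorem 3.5 cannot be replaced by $2d$. This remains so if $X=\mathbb R$, $\mathcal D=\mathcal P(\mathbb R)$, both estimators minimize strictly convex losses, and equality is assumed for all samples of size $2d$.*

*(iii) For $d\geq2$, the bound $2d-1$ in Theorem 3.4 and Corollary 3.6 cannot be replaced by $2d-2$.*

**Proof.** (i). Let $n=2d$ and consider the even polynomial
$$R(w):=\operatorname{Re}\prod_{l=1}^{2d}(e^{x_l}+\mathrm iw)=(-1)^dw^{2d}+\dots+e^{x_1+\dots+x_{2d}},\qquad w\in\mathbb R.$$
At $w=e^{q_j}$, the product has the argument $\sum_l\arctan(e^{q_j-x_l})=(j-\frac12)\pi$, so $R(e^{q_j})=0$. Hence
$$R(w)=\prod_{j=1}^d(e^{2q_j}-w^2).$$
Putting $w=0$ gives (3.8).

Now let $n>2d$, take $x_1=\dots=x_{n-1}=0$, and let $x_n\to\infty$. Then $G(q_j)\leq\frac n{n-1}\big(1-\frac1{2d}\big)<1$. So the $q_j$ stay bounded above, while $\bar x\to\infty$. Thus the analytic identity (3.8) fails somewhere on $\mathbb R^n$, and therefore almost everywhere.

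(ii). Consider the estimators
$$\Big(\sum_{j\leq k+a}q_j,\ q_2,\dots,q_k;\ q_{k+1},\dots,q_{k+a}\Big),\qquad\Big(d\,\bar x-\sum_{j>k+a}q_j,\ q_2,\dots,q_k;\ q_{k+a+1},\dots,q_d\Big).$$
Each is an invertible linear image of a stack of the scalar estimators above. Hence each has the property $[R]$ and minimizes a strictly convex analytic loss. Their first $k$ coordinates agree exactly when (3.8) holds.

(iii). On the parameter set $\{t_1<\dots<t_d\}\times\mathbb R$, the estimating function of $(q_1,\dots,q_d,\bar x)$ has the property $[L]$. Indeed, the $x$-derivatives of its components are a nonzero constant and multiples of the functions $1/\cosh(t_j-x)$, which have distinct complex poles. This estimator has dimension $d+1$. By (i), it lies in a hyperplane at the size $2(d+1)-2$, but not at larger sizes. □

**3.9 Remark.** The refined bound $2(d-m)+3$ in Theorem 3.5 is also sharp when $m\leq k$. Take $X=\mathbb R^m$ and apply the construction in (ii), with $k-m+1$ in place of $k$, to the first coordinate of the observations. Then add the means of the other $m-1$ coordinates to both parameters of interest. The resulting estimating functions have rank $m$ in $x$, and equality holds at the size $2(d-m)+2$ but not at larger sizes. □

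## 4 Equality at the critical sample size

In this section $X$ is an open interval. An *abelian differential* on a reduced complex projective curve is a section of its dualizing sheaf. On a smooth curve, this is a holomorphic 1-form. For $r\geq2$, a *canonical curve* in $\mathbb P^r$ is an irreducible, possibly singular curve of degree $2r$ and arithmetic genus $r+1$ that is embedded by a basis of its abelian differentials.

Abel's theorem states that the sum of an abelian differential over a moving hyperplane section is zero. We need its converse; see Griffiths [11] and [15, Section 4.1].

**4.1 Theorem (converse of Abel's theorem).** *Let $r\geq2$, and let $C_1,\dots,C_n$ be germs of smooth complex curves in $\mathbb P^r$ that meet a hyperplane $L_0$ transversally at distinct points. For hyperplanes $L$ near $L_0$, put $P_i(L):=C_i\cap L$. Let $\omega_i$ be nowhere vanishing holomorphic 1-forms on $C_i$ with $\sum_iP_i^*\omega_i=0$. Then the germs lie on an algebraic curve of degree $n$, and the $\omega_i$ are restrictions of one abelian differential on it.*

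For a full map $\Gamma:X\to\mathbb R^g$, let $K:=[\Gamma']:X\to\mathbb P^{g-1}$. Cancelling common factors extends $K$ analytically across the zeros of $\Gamma'$. The next result describes the case of equality in Proposition 3.3.

**4.2 Proposition.** *Let $\Gamma:X\to\mathbb R^g$ be full, and let $Z\subseteq X^{2r}$ be a level family of codimension $r$, where $1\leq r<g$. After replacing $Z$ by a nonempty open part, one of the following holds:*

*(a) The indices split into $r$ pairs $\{i,j\}$ such that, on $Z$, the sum $\Gamma(x_i)+\Gamma(x_j)$ is constant and $\Gamma'(x_i)$, $\Gamma'(x_j)$ are linearly dependent.*

*(b) We have $r\geq2$ and $g=r+1$. The set $K(X)$ lies on a canonical curve $C\subseteq\mathbb P^r$, and the components of $d\Gamma$ are the pullbacks under $K$ of a basis of its abelian differentials. Locally, $Z$ consists of the samples for which $K(x_1),\dots,K(x_{2r})$ form a hyperplane section of $C$.*

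**Proof.** Put $n:=2r$ and make $Z$ uniform. By Lemma 3.2(i) and Proposition 3.3, $|I|\leq2r_I$ for all $I$. In particular, $r_{[n]\setminus\{i\}}=r$, so every $x_i$ is a submersion on $Z$. Call a nonempty set $I$ *tight* if $|I|=2r_I$. The set $[n]$ is tight.

*Step 1: If $r\geq2$ and no proper subset is tight, then $g=r+1$.* By Lemma 3.2(ii), each set $J=J(\boldsymbol x,p)$ satisfies $|J|\geq2r_J$. It is therefore empty or equal to $[n]$. In other words, the linear forms $p\mapsto\langle p,\Gamma''(x_i)\rangle$ on $W^\perp$ all have the same kernel. By Lemma 3.2(iii), we can shrink $Z$ so that they are nonzero. Then
$$\widetilde W:=W+\mathbb R\,\Gamma''(x_i)$$
has dimension $r+1$ and does not depend on $i$.

Let $p$ be a local section of $\widetilde W^\perp$. By (3.1), $\partial_\xi p\perp W$. Differentiating $\langle p,\Gamma''(x_i)\rangle=0$ gives
$$\langle\partial_\xi p,\Gamma''(x_i)\rangle=-\xi_i\langle p,\Gamma'''(x_i)\rangle.$$
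Thus $\partial_\xi p\perp\widetilde W$ whenever some coordinate of $\xi$ is zero. Since $\dim Z=r\geq2$, the equations $\xi_i=0$ define at least two distinct hyperplanes of $T_{\boldsymbol x}Z$, and these span $T_{\boldsymbol x}Z$. Hence $\partial_\xi p\perp\widetilde W$ for all $\xi$, and $\widetilde W$ is constant. It contains $\Gamma'(x)$ for all $x$ in an interval, so fullness gives $\widetilde W=\mathbb R^g$.

*Step 2: Under the same assumptions, (b) holds.* Now $W(\boldsymbol x)$ defines a hyperplane in $\mathbb P^r$ through the points $K(x_i)$. These points are distinct because no pair is tight. The arcs of $K$ through them are smooth and transversal to the hyperplane because $\Gamma''(x_i)\notin W$.

Let $p$ be a normal field of $W$. All the $H_i$ in (3.1) are nonzero, so $\partial_\xi p\in\mathbb Rp$ only for $\xi=0$. Thus $\boldsymbol x\mapsto W(\boldsymbol x)$ is a local diffeomorphism from $Z$ to the space of real hyperplanes. By transversality, it identifies $Z$ locally with the hyperplane sections of the $n$ arcs.

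Shrink $Z$ so that no component $\Gamma_l'$ vanishes at any $x_i$. The relation $\sum_i\Gamma_l'(x_i)\,dx_i=0$ holds on an open set of real hyperplanes. It therefore holds for the complexified arcs and nearby complex hyperplanes. By Theorem 4.1, the arcs lie on a curve $C_l$ of degree $2r$, on which $d\Gamma_l$ is an abelian differential.

Let $C$ be the Zariski closure of $K(X)$. Since $K$ is analytic and $X$ is connected, $C$ is irreducible and is the Zariski closure of each single arc. Hence $C\subseteq C_l$. By fullness, $C$ lies in no hyperplane, and it meets one in $2r$ distinct points. So $\deg C\geq2r$, and $C=C_l$ for every $l$.

We have found $r+1$ independent abelian differentials on $C$. By Castelnuovo's bound [15, Chapter 3], an irreducible nondegenerate curve of degree $2r$ in $\mathbb P^r$ has arithmetic genus at most $r+1$. So these differentials form a basis. Their pullbacks agree with the $d\Gamma_l$ on all of $X$ by analytic continuation, and $K=[\Gamma']$ shows that $C$ is canonical.

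*Step 3: The general case.* Suppose that some minimal tight set $I$ has $r_I\geq2$. Fix the other coordinates and apply Step 1 to the resulting family. This gives $g=r_I+1$. Since $r_I\leq r<g$, we get $I=[n]$, and Step 2 yields (b).

Otherwise, every minimal tight set is a pair $\{i,j\}$, and $K(x_i)=K(x_j)$ on $Z$. The map $K$ is nonconstant because $g\geq2$. After shrinking $Z$, it is an embedding on the range of $x_j$, so $x_j=\sigma(x_i)$ with an analytic $\sigma$. Since $r_{\{i,j\}}=1$, there is a nonzero tangent vector supported in $\{i,j\}$. It satisfies $\xi_j=\sigma'(x_i)\xi_i$, and therefore
$$\Gamma'(x_i)+\sigma'(x_i)\Gamma'(x_j)=0.$$
Thus $\Gamma(x_i)+\Gamma(x_j)$ is constant on $Z$.

Suppose that $l<r$ disjoint pairs of this kind have been found, and let $I$ be the set of remaining indices. The tangent vectors supported outside $I$ form a space of dimension at most $l$. So the projection of $T_{\boldsymbol x}Z$ to $\mathbb R^I$ has dimension at least $r-l$. On this projection, $\sum_{i\in I}\Gamma'(x_i)\xi_i=0$. Hence $r_I\leq|I|-(r-l)=r-l$. Thus $I$ is tight and contains a further pair. Repeating the argument proves (a). □

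For estimators, we use the map $\Gamma_t$ from the proof of Theorem 3.7. Its components form a basis of the span of the components of $\psi(\cdot,t)$ and $\varphi(\cdot,t)$.

**4.3 Theorem.** *Let $X$ be an open interval, let $\psi\in\Psi[R,L](X,\Theta)$, and let $\varphi:X\times\Theta\to\mathbb R^e$ be analytic and not of the form $A(t)\psi$. Assume that (3.6) holds with $n=2d$ on a nonempty open set $U\subseteq\mathcal D_{2d}$. Then, for all $\boldsymbol x$ in a dense subset of $U$ and $t=\vartheta_{2d,\psi}(\boldsymbol x)$, the map $\Gamma_t$ and the level set $\{\vartheta_{2d,\psi}=t\}$ near $\boldsymbol x$ satisfy (a) or (b) of Proposition 4.2 with $r=d$.*

*If $d\geq2$ and $\mathcal D_{2d}$ is connected, then (b) holds on a dense subset of $U$.*

**Proof.** By the last part of the proof of Theorem 3.7, the set $\{t:g(t)=d\}$ is closed and has empty interior. Together with Corollary 3.6, this gives a dense open subset of $U$ on which $\vartheta_{2d,\psi}$ is a submersion and $g(\vartheta_{2d,\psi})>d$. On this subset, $\Gamma_t$ is full and, by (3.7), small pieces of the level sets are level families of codimension $d$. Applying Proposition 4.2 to arbitrarily small pieces proves the first assertion.

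Now let $d\geq2$ and let $\mathcal D_{2d}$ be connected. Suppose that two of the vectors $\partial_1\psi(x_i,\vartheta_{2d,\psi}(\boldsymbol x))$ are dependent on a nonempty open set. By analyticity they are dependent everywhere, and by symmetry so are any two of them. Then (1.1) gives rank at most one, contrary to Corollary 3.6. Thus (a) is impossible outside a closed nowhere dense set. □

**4.4 Remark.** Conversely, the curves in (b) do produce exceptions. Let $K:\mathbb R\to C$ be an analytic parametrization of a smooth real arc of a real canonical curve in $\mathbb P^d$. Suppose that $K(z_1),\dots,K(z_{2d})$ are distinct and lie on a hyperplane. Let $\Gamma:\mathbb R\to\mathbb R^{d+1}$ consist of the integrals of a real basis of abelian differentials, normalized by $\sum_i\Gamma(z_i)=0$. By Bézout's theorem, the $\Gamma'(z_i)$ span a $d$-dimensional space $W$.

Choose linear maps $P_1,P_2:\mathbb R^{d+1}\to\mathbb R^d$ that are injective on $W$ and have different kernels, and put
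$$\kappa(x,t):=x+\langle t,P_1\Gamma'(x)\rangle,\qquad\psi:=P_1\Gamma\circ\kappa,\qquad\varphi:=P_2\Gamma\circ\kappa.$$
For the sample $\boldsymbol z$, both systems have the nondegenerate root $t=0$, so Remark 1.3 applies. Near $\boldsymbol z$, each equation $\sum_iP_j\Gamma(y_i)=0$ defines a $d$-dimensional manifold. By Abel's theorem, it contains the $d$-dimensional manifold of hyperplane sections, and hence coincides with it locally. Therefore $\vartheta_{2d,\psi}=\vartheta_{2d,\varphi}$ near $\boldsymbol z$, although $\varphi(\cdot,0)$ is not a linear image of $\psi(\cdot,0)$. □

## 5 Gauss's principle at a single sample size

Let $T:X\to\mathbb R^d$ and $\overline T(\boldsymbol x):=\frac1n\sum_iT(x_i)$. Gauss's principle requires that $\overline T$ be the maximum likelihood estimator. Here the competing estimating function is a gradient, and this lowers the threshold from $2d+1$ to $d+2$. The two numbers coincide only for $d=1$.

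**5.1 Theorem.** *Let $T:X\to\mathbb R^d$ be analytic and full, let $\ell:X\times\Theta\to\mathbb R$ be analytic, and let $n\geq d+2$. Assume that, on a set of positive measure in $X^n$, the average $\overline T(\boldsymbol x)$ belongs to $\Theta$ and is a critical point of $\sum_i\ell(x_i,\cdot)$. Then there are functions $\eta$, $c$ and $h$ such that*
$$\ell(x,t)=\langle\eta(t),T(x)\rangle-c(t)+h(x),\qquad x\in X,\ t\in\Theta.\tag{5.1}$$
*In particular, if the functions $e^{\ell(\cdot,t)}$ are densities, then they form an exponential family with the statistic $T$. For every $d$, there are polynomials $T$ and $\ell$ for which the implication fails with $n=d+1$.*

**Proof.** Put $\varphi:=\nabla_t\ell$, $u:=\partial_1\varphi$ and $v:=DT$. The identity $\sum_i\varphi(x_i,\overline T)=0$ holds on a nonempty open set $U$. Differentiating it in $x_i$ gives
$$u(x_i,\overline T)=-S(\boldsymbol x)v(x_i),\qquad S(\boldsymbol x):=\frac1n\sum_j\nabla_t^2\ell(x_j,\overline T).$$
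Since $S$ is symmetric, we obtain
$$v(y)^\top u(x,t)=u(y,t)^\top v(x)\tag{5.2}$$
for $(x,y,t)=(x_1,x_2,\overline T(\boldsymbol x))$, $\boldsymbol x\in U$.

By fullness, the ranges of $v$ at some $d$ points span $\mathbb R^d$. As $n-2\geq d$, analyticity shows that the ranges of $v(x_3),\dots,v(x_n)$ span $\mathbb R^d$ on a dense open subset of $X^n$. There the map $\boldsymbol x\mapsto(x_1,x_2,\overline T)$ is a submersion. Hence (5.2) holds on an open subset of $X\times X\times\Theta$, and so everywhere.

Choose points $y_j$ and vectors $\xi_j$ such that the $v(y_j)\xi_j$, $j\in[d]$, form a basis. Multiplying (5.2) at $y=y_j$ by $\xi_j^\top$, we get $u(x,t)=A(t)v(x)$ with an analytic matrix function $A$. Thus $\varphi(x,t)=A(t)T(x)+\beta(t)$ for some analytic $\beta$. Integration along a path from a fixed point $t_0$ to $t$ yields (5.1) with $h=\ell(\cdot,t_0)$.

For the last assertion, let $n=d+1$, $X=\mathbb R$, $\Theta=\mathbb R^d$ and $T(x)=(x,\dots,x^d)$. By Newton's identities,
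$$\prod_{i=1}^n(y-x_i)=Q_{\overline T}(y)-s,\qquad s:=(-1)^{n+1}x_1\cdots x_n,$$
where $Q_t(y)=y^n-nt_1y^{n-1}+\dots$ is a polynomial in $(y,t)$ with $Q_t(0)=0$. Put
$$\Lambda(x,t):=\int_0^x\frac{Q_t(y)^2}{y}\,dy,\qquad R(\boldsymbol x):=\sum_i\Lambda(x_i,\overline T)-\frac{s^2}2 .$$
Since $Q_{\overline T}(x_i)=s$ and $\partial s/\partial x_i=s/x_i$, we have
$$dR=\Big\langle\sum_i\nabla_t\Lambda(x_i,\overline T),\,d\overline T\Big\rangle.$$
The symmetric polynomial $R$ is a polynomial in the independent generators $\overline T$ and $s$. The last formula shows that it does not involve $s$. Write $R=n\,c(\overline T)$. Then $\overline T$ is a critical point for $\ell:=\Lambda-c$ and every sample of size $n$. However, the coefficient of $x^{2d+1}$ in $\ell$ is $-2nt_1/(2d+1)$, so (5.1) fails. □

## 6 Examples

**6.1 Example (Moment estimators).** Let $X=\mathbb R$, $\Theta=\mathbb R^d$ and $\psi(x,t)=(x^j-t_j)_{j\in[d]}$. For $d<n\leq2d$, write
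$$\prod_i(y-x_i)=Q_t(y)+R(y),$$
where $Q_t$ consists of the terms of degree at least $n-d$. These terms depend only on the vector $t$ of the first $d$ sample moments, and $\deg R\leq d-1$. Along a level set,
$$\sum_iQ_t(x_i)\,dx_i=-\sum_iR(x_i)\,dx_i=0.$$
Hence the symmetric polynomial $\sum_i\int_0^{x_i}Q_t(y)\,dy$ is of the form $n\,c(t)$. The function $\varphi(x,t):=\int_0^xQ_t(y)\,dy-c(t)$ satisfies (3.6) for all samples of size $n$, but it has degree $n+1>d$ in $x$. So the bound $2d+1$ in Theorem 3.7 is sharp even for this estimator.

For $d=2$, the construction says that the standardized residuals of four observations always satisfy
$$\sum_{i=1}^4(3z_i^5-10z_i^3)=0,\qquad\text{where }\sum_iz_i=0\text{ and }\sum_iz_i^2=4.$$
Thus five observations are needed to determine the analytic estimating equations of the sample mean and variance. By Theorem 5.1, four suffice among analytic likelihoods. □

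**6.2 Example (Cauchy distribution).** With $z_i=(x_i-t_1)/t_2$, the likelihood equations for location and scale say that the unit complex numbers $(z_i-\mathrm i)/(z_i+\mathrm i)$ sum to zero. Four such numbers form two antipodal pairs; compare the closed form of Ferguson [10]. So, for $n=4$, every analytic function that changes sign under $z\mapsto-1/z$ gives a further estimating equation. An example is $z^3/(1+z^2)^3$. This is alternative (a) of Proposition 4.2 with $d=2$. □

**6.3 Example (Smoothness is not enough).** Let $\psi(x,t)=(x-t_1,(x-t_1)^2-t_2)$ with $t_2>0$, and exclude point masses from $\mathcal D$. The standardized residuals of a sample of size $n$ satisfy $|z_i|\leq\sqrt n$. Take a nonzero smooth function $\chi$ that vanishes on $[-\sqrt n,\sqrt n]$. Then $\varphi(x,t):=\chi((x-t_1)/\sqrt{t_2})$ satisfies (3.6) on all of $\mathcal D_n$, but it is not of the form $A(t)\psi$. Thus Theorem 3.7 fails for smooth $\varphi$ at every size $n\geq2$. □

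**6.4 Example (Comparison has no threshold).** Fix $n\geq2$, and let $X=\Theta=(0,2)$. Put
$$\delta:=\frac1{n^3+1},\qquad f(u):=u^2\big((u-1)^2-\delta\big),\qquad\varphi(x,t):=x-t+\varepsilon f(x-t).$$
For small $\varepsilon>0$, we have $\partial_2\varphi<0$, and $\varphi$ has the property $[R]$ on $\mathcal P(X)$.

Given a sample of size at most $n$, let $u_i:=x_i-\bar x$ and $M:=\max_iu_i$. Some $u_j$ is at most $-M/n$. Therefore
$$\sum_if(u_i)\geq(1-\delta)\frac{M^2}{n^2}-n\delta M^2=0,$$
so $\vartheta_\varphi\geq\bar x$ for all these samples. Now take a two-point sample with residuals $1$ and $-\lambda/(1-\lambda)$ and rational weights $\lambda$ and $1-\lambda$. The average of $f$ is $-\lambda\delta+O(\lambda^2)$, which is negative for small $\lambda>0$. Hence $\vartheta_\varphi<\bar x$ for this sample. So no universal sample size decides the comparison problem of [3], even for analytic scalar estimators. □

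Two questions remain open here. First, the sharpness examples in Theorems 3.8 and 5.1 use general loss functions, and we have not shown that the same bounds are sharp in every dimension for normalized likelihoods. Second, we have not classified the exceptions for $n<2d$. For $n=d+2$ and $d\geq3$ they lead to planar webs with at least five foliations, among which there are nonalgebraizable webs of maximal rank [15, Chapter 6].

## References

[1] A. Azzalini and M. G. Genton. On Gauss's characterization of the normal distribution. *Bernoulli*, 13(1):169–174, 2007.

[2] M. Bajraktarević. Sur une équation fonctionnelle aux valeurs moyennes. *Glasnik Mat.-Fiz. Astronom. Ser. II*, 13:243–248, 1958.

[3] M. Barczy and Zs. Páles. Comparison and equality of generalized $\psi$-estimators. arXiv preprint, 2023.

[4] M. Barczy and Zs. Páles. Axiomatic characterisation of generalized $\psi$-estimators. arXiv:2409.16240, 2024.

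[5] L. Bondesson. A generalization of Poincaré's characterization of exponential families. *J. Statist. Plann. Inference*, 63:147–155, 1997.

[6] L. L. Campbell. Equivalence of Gauss's principle and minimum discrimination information estimation of probabilities. *Ann. Math. Statist.*, 41:1011–1015, 1970.

[7] S. S. Chern. Abzählungen für Gewebe. *Abh. Math. Sem. Univ. Hamburg*, 11:163–170, 1936.

[8] T. Dimitriadis, T. Fissler and J. Ziegel. Osband's principle for identification functions. arXiv:2208.07685, 2022.

[9] M. Duerinckx, C. Ley and Y. Swan. Maximum likelihood characterization of distributions. *Bernoulli*, 20(2):775–802, 2014.

[10] T. S. Ferguson. Maximum likelihood estimates of the parameters of the Cauchy distribution for samples of size 3 and 4. *J. Amer. Statist. Assoc.*, 73:211–213, 1978.

[11] P. A. Griffiths. Variations on a theorem of Abel. *Invent. Math.*, 35:321–390, 1976.

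[12] P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 35:73–101, 1964.

[13] J. B. Little. Translation manifolds and the converse of Abel's theorem. *Compositio Math.*, 49:147–171, 1983.

[14] L. Losonczi. Equality of two variable weighted means: reduction to differential equations. *Aequationes Math.*, 58:223–241, 1999.

[15] J. V. Pereira and L. Pirio. *An Invitation to Web Geometry*. arXiv:1107.0595, 2011.
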